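# The optimal omega ratio of option markets under stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract** In a complete market the optimal omega ratio is infinite whenever the stochastic discount factor is unbounded. It has been suggested that buy and hold portfolios of European options inherit this property as the strikes become dense. This paper shows that they need not. Consider a stochastic volatility model with imperfect correlation, unpriced volatility risk, a constant positive equity premium, and a realized volatility whose inverse is integrable. The options of one maturity have a finite optimal omega if and only if digital call prices decay no faster than some power of the strike. No Markov property is needed, and some bounded random premia are also allowed. In the Heston model with the Feller condition and the same constant premia, the optimal omega equals $\exp(\mu T(s_+-s_-))$, where $\mu$ is the equity premium, $T$ the maturity and $s_\pm$ the critical moments. Any further affine risk premium makes it infinite. A second closed formula, for the same model and constant premia, covers options with all strikes and maturities rebalanced at finitely many dates.

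**Key words** Omega Ratio, Stochastic Discount Factor, Option Portfolio, Stochastic Volatility, Critical Moments.

**A.M.S. Classification.** 91G10, 91G20, 60E10.

**J.E.L. Classification.** G11, G12, G13.

## 1 Introduction

The omega ratio divides the expected gain above a threshold by the expected loss below it. It is a natural performance measure for option portfolios, whose pay-offs are far from symmetric. Its optimization is informative, however, only if the optimal value is finite.

Bernardo and Ledoit (2000) related this value to the quotient between the supremum and the infimum of a stochastic discount factor (SDF). Biagini and Pınar (2013) extended their duality to general probability spaces, and argued that the value is typically infinite in continuous time. Balbás *et al.* (2018) proved that, in complete markets with an unbounded SDF, the usual return and downside risk constraints do not make it finite.

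Balbás *et al.* (2018) also study buy and hold portfolios of European options with a common maturity. Their Remark 34 argues that the optimal omega tends to infinity as the strikes become dense, both in the Black and Scholes model and in stochastic volatility models. But under stochastic volatility these options do not complete the market. They only reveal the conditional expectation of the SDF given the final stock price. This raises the question of the present paper: *how large an omega ratio can European options alone deliver?*

The closest earlier work seems to be the following. Guasoni and Mayerhofer (2020) maximize the Sharpe ratio of option portfolios with a continuum of strikes. Christoffersen *et al.* (2013) explain how a variance premium changes the shape of the projected SDF. Gulisashvili and Stein (2010) and Friz *et al.* (2011) expand the tails of the stock price density in particular models, including that of Heston (1993). For those models, the boundedness of the projected SDF could be read from such expansions. They give neither its global extremes, which determine the optimal omega, nor a criterion for general models.

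Section 2 fixes the notation. Section 3 deals with general volatility processes, and its main result is Theorem 3. Assume imperfect correlation, bounded risk premia, a positive equity premium in the sense made precise there, and one negative moment of the realized variance. Then the optimal omega is finite exactly when the probability of a realized variance of order $u$ decays no faster than exponentially in $u$. Log-normal volatility models, rough or not, pass this test.

Section 4 gives exact values in the Heston model under the Feller condition. Theorem 9 solves the single maturity problem for the whole affine family of risk premia. The value is finite only if the equity premium is constant and volatility risk is not priced. In that case it is determined by the premium and the two wings of the volatility smile, and two options suffice to approach it. Theorem 14 allows all maturities and $n$ rebalancing dates. For the same premia, the optimal omega is an elementary function of the parameters, and it grows exponentially with $n$ if the equity premium is not zero. Section 5 gives a numerical example and Section 6 concludes.

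## 2 Background and notation

All amounts will be discounted, so the interest rate is zero. Let $(\Xi,\mathcal F,\mathbb P)$ be a probability space and $z_\Pi>0$ a SDF with $\mathbb E(z_\Pi)=1$. The price of a pay-off $y$ is $\mathbb E_{\mathbb Q}(y)$, where $d\mathbb Q=z_\Pi\,d\mathbb P$. Fix a capital $C_0$ and a threshold $k>C_0$. A *market* is a linear space $\mathcal M\subset L^1(\mathbb Q)$ containing the constants. Put

$$\Omega_k(y)=\frac{\mathbb E((y-k)^+)}{\mathbb E((k-y)^+)},\qquad \Omega^*(\mathcal M)=\sup\left\{\Omega_k(y);\ y\in\mathcal M\cap L^1(\mathbb P),\ \mathbb E_{\mathbb Q}(y)\le C_0\right\}.$$

The denominator is positive for every feasible $y$ because $k>C_0$. For a positive random variable $z$, write

$$\operatorname{osc}(z)=\operatorname{ess\,sup}z\,/\operatorname{ess\,inf}z\in[1,\infty].$$

We will say that $\mathcal M$ *spans* a non-trivial $\sigma$-algebra $\mathcal H$ if its bounded $\mathcal H$-measurable elements are dense in $L^1(\mathcal H,\mathbb P+\mathbb Q)$. By the Hahn–Banach Theorem, this holds if no non-null finite signed measure on $\mathcal H$, absolutely continuous with respect to $\mathbb P$, annihilates those elements.

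The first lemma is a version of the duality of Bernardo and Ledoit (2000). See also Theorem 23 of Balbás *et al.* (2018).

**Lemma 1** *a) If $Z>0$ and $\mathbb E(Zy)=\mathbb E_{\mathbb Q}(y)$ for every $y\in\mathcal M\cap L^1(\mathbb P)$, then $\Omega^*(\mathcal M)\le\operatorname{osc}(Z)$.*

*b) If $\mathcal M$ spans $\mathcal H$, then $\Omega^*(\mathcal M)\ge\operatorname{osc}(\mathbb E(z_\Pi|\mathcal H))$. In particular, if $\Omega^*=\Omega^*(\mathcal M)$ is finite, all non-negative $\mathcal H$-measurable $y,y'$ satisfy*

$$\mathbb E(y)/\Omega^*\le\mathbb E_{\mathbb Q}(y)\le\Omega^*\,\mathbb E(y),\qquad \mathbb E(y)\,\mathbb E_{\mathbb Q}(y')\le\Omega^*\,\mathbb E_{\mathbb Q}(y)\,\mathbb E(y').\tag{1}$$

**Proof.** *a)* Every feasible $y$ satisfies $\mathbb E(Z(y-k)^+)<\mathbb E(Z(k-y)^+)$. Bound $Z$ from below on the left and from above on the right.

*b)* Take disjoint events $A_1,A_2\in\mathcal H$ of positive probability. The pay-off $y=1_{A_1}/\mathbb Q(A_1)-1_{A_2}/\mathbb Q(A_2)$ has zero price, and

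$$\Omega_0(y)=\frac{\mathbb P(A_1)}{\mathbb Q(A_1)}\,\frac{\mathbb Q(A_2)}{\mathbb P(A_2)}.$$

This approaches $\operatorname{osc}(\mathbb E(z_\Pi|\mathcal H))$ when $A_1$ and $A_2$ are chosen where $\mathbb E(z_\Pi|\mathcal H)$ is near its essential infimum and supremum. Take bounded $y_n\in\mathcal M$ converging to $y$ in $L^1(\mathbb P+\mathbb Q)$. After subtracting constants, they have zero price. Then $C_0+ty_n$ is feasible and

$$\lim_{n\to\infty}\lim_{t\to\infty}\Omega_k(C_0+ty_n)=\lim_{n\to\infty}\Omega_0(y_n)=\Omega_0(y).$$

Lastly, (1) follows because $\mathbb E(z_\Pi|\mathcal H)$ is the density of $\mathbb Q$ on $\mathcal H$ and has mean one. □

Next we describe the pricing model. Fix dates $0<T<T'$. Under $\mathbb Q$, let $W$ be a Brownian motion for a filtration $(\mathcal G_t)_{t\le T'}$, and let $v$ be a strictly positive, continuous, $(\mathcal G_t)$-adapted process. Let $W^\perp$ be a Brownian motion independent of $\mathcal G=\mathcal G_{T'}$. The market filtration $(\mathcal F_t)$ is generated by $(\mathcal G_t)$ and $W^\perp$. The stock price is $S=e^X$, where

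$$dX_t=-\tfrac12v_t\,dt+\sqrt{v_t}\,\left(\rho\,dW_t+\bar\rho\,dW^\perp_t\right),\qquad X_0=0,\tag{2}$$

with $|\rho|<1$ and $\bar\rho=\sqrt{1-\rho^2}$. Every pay-off, including $S_T$, is priced by its $\mathbb Q$-expectation.

Unless stated otherwise, the real world probability will have the following form.

**Assumption 1.** There are a $\mathcal G$-measurable $D>0$ with $\mathbb E_{\mathbb Q}(D)=1$ and a bounded $(\mathcal G_t)$-progressive process $\mu$ such that

$$\frac{d\mathbb P}{d\mathbb Q}=D\,\exp\left(\int_0^{T'}\theta_t\,dW_t^\perp-\frac12\int_0^{T'}\theta_t^2\,dt\right),\qquad\theta_t=\frac{\mu_t}{\bar\rho\sqrt{v_t}}.\qquad\square$$

Given $\mathcal G$, the exponential is a Cameron–Martin density. Hence $d\mathbb P=D\,d\mathbb Q$ on $\mathcal G$, and

$$\text{given }\mathcal G,\text{ the law of }X\text{ under }\mathbb P\text{ is the law of }X+\textstyle\int_0^{\cdot}\mu_t\,dt\text{ under }\mathbb Q.\tag{3}$$

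Thus $D$ carries the premium for volatility risk, and $\mu$ is the part of the equity premium that is not due to that risk. If $D=1$, volatility risk is not priced and $\mu$ is the whole equity premium. Unless $\mu$ vanishes, $z_\Pi$ is conditionally a non-degenerate log-normal variable. So $\operatorname{osc}(z_\Pi)=\infty$, and the completed market has an infinite optimal omega.

Let $\mathcal M_0$ be the buy and hold market generated by the constants and the calls $(S_T-K)^+$, $K\ge0$. It contains the puts. A finite signed measure on $(0,\infty)$ that annihilates every put is null, as one sees by differentiating in the strike (Breeden and Litzenberger, 1978). So $\mathcal M_0$ spans $\sigma(S_T)$. For any $\mathbb P$ equivalent to $\mathbb Q$, Lemma 1 gives

$$\Omega^*(\mathcal M_0)=\operatorname{osc}\big(f(X_T)/g(X_T)\big),\tag{4}$$

where $f$ and $g$ are the densities of $X_T$ under $\mathbb Q$ and $\mathbb P$.

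**Remark 2** Take finite grids of strikes starting at zero, with mesh tending to zero and largest strike tending to infinity. Every call is a uniform limit of calls with strikes in these grids, so their optimal omegas converge to $\Omega^*(\mathcal M_0)$. Return and risk constraints only reduce the feasible set. Hence $\Omega^*(\mathcal M_0)$ is an upper bound for every grid and under any such constraints. □

## 3 Buy and hold option portfolios: General models

Put

$$I=\int_0^Tv_t\,dt,\qquad N=\int_0^T\sqrt{v_t}\,dW_t,\qquad A=\rho N-\frac I2,\qquad m=\int_0^T\mu_t\,dt.$$

Given $\mathcal G$, the variable $X_T$ is normal (Romano and Touzi, 1997). By (3),

$$f(x)=\mathbb E_{\mathbb Q}(\varphi(x)),\qquad g(x)=\mathbb E_{\mathbb Q}(D\,\varphi(x-m)),\qquad \varphi(x)=\frac{1}{\sqrt{2\pi\bar\rho^2I}}\exp\left(-\frac{(x-A)^2}{2\bar\rho^2I}\right).\tag{5}$$

We will use the exponential inequality for a continuous local martingale $U$ with $U_0=0$ (Revuz and Yor, 1999, Chapter IV):

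$$\mathbb Q(U_T\ge x,\ \langle U\rangle_T\le b)\le e^{-x^2/(2b)},\qquad x,b>0.\tag{6}$$

It applies to $\pm N$ and to $X_T+I/2$, in both cases with quadratic variation $I$.

**Theorem 3** *Suppose that $\operatorname{osc}(D)<\infty$, that $m\ge m_0$ for some constant $m_0>0$, and that $\mathbb E_{\mathbb Q}(I^{-1/2})<\infty$. The following statements are equivalent.*

*a) $\Omega^*(\mathcal M_0)<\infty$.*

*b) There exists $p>0$ such that $\mathbb Q(S_T>K)\ge K^{-p}$ for every large $K$.*

*c) There exists $L>1$ such that $\mathbb Q(u\le I\le Lu)\ge e^{-Lu}$ for every large $u$.*

**Proof.** *a) ⟹ b).* By (1) and (3), for every $x$,

$$\Omega^*(\mathcal M_0)\,\mathbb Q(X_T>x)\ge\mathbb P(X_T>x)\ge\frac{\mathbb Q(X_T>x-m_0)}{\operatorname{osc}(D)}.$$

Iterating from $\mathbb Q(X_T>0)>0$ gives an exponential lower bound for $\mathbb Q(X_T>x)$, which is *b)*.

*b) ⟹ c).* Put $q=p+1$ and take $x>0$. By (6),

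$$\mathbb Q\big(X_T>x,\ I<x/(2q)\big)\le e^{-qx}.$$

The stochastic exponential of half the martingale part of $X$ is a supermartingale, so $\mathbb E_{\mathbb Q}(e^{X_T/2+I/8})\le1$. Therefore

$$\mathbb Q(X_T>x,\ I>8qx)\le e^{-qx}.$$

For large $x$ it follows that

$$\mathbb Q\big(x/(2q)\le I\le8qx\big)\ge e^{-px}-2e^{-qx}\ge e^{-qx}.$$

Take $u=x/(2q)$ and $L=16q^2$.

*c) ⟹ a).* Fix a constant $m_1\ge m$. By (4), (5) and $\operatorname{osc}(D)<\infty$, it is enough to show that $\mathbb E_{\mathbb Q}(\varphi(x-m))/f(x)$ is bounded and bounded away from zero.

Numerator and denominator are bounded above because $\mathbb E_{\mathbb Q}(I^{-1/2})<\infty$. On compact sets they are also bounded away from zero: restrict the expectations to an event of positive probability on which $I$, $1/I$ and $|A|$ are bounded. So only large $|x|$ matters.

*Step 1: a lower bound for $f$.* Put $u=|x|$. By *c)* and (6), the event $\{u\le I\le Lu,\ |N|\le2Lu\}$ has probability at least $e^{-Lu}-2e^{-2Lu}$. On this event $|x-A|\le4Lu$, and thus

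$$\varphi(x)\ge(2\pi Lu)^{-1/2}e^{-8L^2u/\bar\rho^2}.$$

Consequently, there is $c>0$ such that

$$f(x)\ge e^{-c|x|}\quad\text{for large }|x|.\tag{7}$$

*Step 2: negligible scenarios.* Choose $\varepsilon\in(0,1/4]$ with $1/(32\varepsilon)>c$, and then $\Lambda>0$ with $\Lambda^2\varepsilon/8>c$. Set

$$\Theta_x=\{I>\varepsilon|x|,\ |x-A|\le\Lambda I\}.$$

We claim that, both for $h=0$ and for $h=m$,

$$\mathbb E_{\mathbb Q}\big(\varphi(x-h)\,1_{\Xi\setminus\Theta_x}\big)=o(f(x))\quad\text{as }|x|\to\infty.\tag{8}$$

Take $|x|$ so large that $\varepsilon|x|\ge1$, $|x|\ge8m_1$ and $\Lambda\varepsilon|x|\ge2m_1$. If $I>\varepsilon|x|$ and $|x-A|>\Lambda I$, then $|x-h-A|\ge\Lambda I/2$, so

$$\varphi(x-h)\le\bar\rho^{-1}e^{-\Lambda^2\varepsilon|x|/8}.$$

It remains to treat $\{I\le\varepsilon|x|\}$. Split it into the events $\{b_j/2<I\le b_j\}$, where $b_j=2^{-j}\varepsilon|x|$ and $j\ge0$. On each of them $|h|+I/2\le|x|/4$. Hence either $|x-h-A|\ge|x|/2$ or $|N|\ge|x|/4$. By (6), the $j$-th event contributes at most

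$$(\pi\bar\rho^2b_j)^{-1/2}\left(e^{-x^2/(8b_j)}+2e^{-x^2/(32b_j)}\right)\le3\bar\rho^{-1}\,2^{j/2}\,e^{-2^j|x|/(32\varepsilon)}.$$

The sum over $j$ is $O(e^{-|x|/(32\varepsilon)})$. Together with (7), these bounds prove (8).

*Step 3: the remaining scenarios.* On $\Theta_x$ we have $I\ge1$, and therefore

$$\left|\log\frac{\varphi(x-m)}{\varphi(x)}\right|=\frac{|2m(x-A)-m^2|}{2\bar\rho^2I}\le\frac{2m_1\Lambda+m_1^2}{2\bar\rho^2}.$$

So the integrals of $\varphi(x-m)$ and $\varphi(x)$ over $\Theta_x$ agree up to a bounded factor. By (8), the same holds for their full expectations. □

Condition *c)* does not involve the correlation or the premia. It is easy to check when volatility is driven by a Gaussian process, and the dividing line is linear growth.

**Corollary 4** *Suppose that $\operatorname{osc}(D)<\infty$ and $m\ge m_0>0$. Let $v_t=\sigma(Y_t)^2$, where $\sigma>0$, $\log\sigma$ is Lipschitz, and $Y$ is under $\mathbb Q$ a continuous Gaussian process which is not deterministic on $[0,T]$.*

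*a) If $\liminf_{y\to+\infty}\sigma(y)/y>0$, then $\Omega^*(\mathcal M_0)<\infty$.*

*b) If $\sigma(y)/|y|\to0$ as $|y|\to\infty$, then $\Omega^*(\mathcal M_0)=\infty$.*

**Proof.** Let $\|\cdot\|$ be the supremum norm on $[0,T]$. By Fernique's Theorem, $\mathbb E_{\mathbb Q}(e^{\delta\|Y\|^2})<\infty$ for some $\delta>0$. Since $I^{-1/2}\le Ce^{C\|Y\|}$ for a constant $C$, Theorem 3 applies.

*a)* Choose $t_0$ such that $Y_{t_0}$ has positive variance, and let $\zeta$ be $Y_{t_0}$ standardized. Then $Y=\zeta\phi+\tilde Y$, where $\phi(t)=\operatorname{Cov}(Y_t,\zeta)$ is continuous, $\phi(t_0)>0$, and $\tilde Y$ is independent of $\zeta$. Work on an event of positive probability on which $\|\tilde Y\|$ is below a fixed constant, and put

$$J(r)=\int_0^T\sigma\big(r\phi(t)+\tilde Y_t\big)^2dt,$$

so that $I=J(\zeta)$. With deterministic constants, $J(0)$ is bounded, $\log J$ is Lipschitz, and $J(r)\ge c_1r^2$ for large $r$, where $c_1>0$.

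For large $u$ there is therefore $r_u\in[0,\sqrt{2u/c_1}]$ with $J(r_u)=2u$. Moreover, $u\le J\le4u$ on an interval of fixed length centred at $r_u$. The standard normal probability of this interval is at least $e^{-c_2u}$ for a constant $c_2$. Thus Theorem 3*c* holds.

*b)* For every $\varepsilon>0$ there is $C_\varepsilon$ with $I\le C_\varepsilon+\varepsilon\|Y\|^2$. So $I$ has all its exponential moments, and Theorem 3*c* fails. □

**Remark 5** A constant $\sigma$ gives the Black and Scholes model, where omega is unbounded, as Balbás *et al.* (2018) anticipated. The choice $\sigma(y)=e^y$ gives the Hull and White model, the exponential Ornstein–Uhlenbeck model and the rough Bergomi model (Bayer *et al.*, 2016). With imperfect correlation and the premia of Corollary 4, the optimal omega of these models stays bounded however many strikes are listed. □

Define the critical moments $s_-$ and $s_+$ as the infimum and the supremum of $\{s\in\mathbb R;\ \mathbb E_{\mathbb Q}(S_T^s)<\infty\}$. They give a general lower bound.

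**Proposition 6** *Suppose that $\mu\neq0$ is constant, and that $D=1$ or $\rho=0$. Then*

$$\Omega^*(\mathcal M_0)\ge\exp\big(|\mu|T(s_+-s_-)\big).$$

**Proof.** We may assume that $\Omega^*(\mathcal M_0)<\infty$. If $D=1$, then (3) gives $\mathbb E(S_T^s)=e^{\mu Ts}\mathbb E_{\mathbb Q}(S_T^s)$. Apply (1) to any two $\mathbb Q$-integrable powers $S_T^s$ and $S_T^{s'}$.

If $\rho=0$, then $\mathbb E_{\mathbb Q}(S_T^s|\mathcal G)=e^{(s^2-s)I/2}$ is invariant under $s\mapsto1-s$. Hence $s_-=1-s_+$, the powers $S_T^s$ and $S_T^{1-s}$ have the same price, and (3) gives $\mathbb E(S_T^s)=e^{\mu T(2s-1)}\mathbb E(S_T^{1-s})$ for every $D$. Apply (1) again. □

## 4 The Heston model and optimal omega

In this section $(\mathcal G_t)$ is generated by $W$ and, under $\mathbb Q$,

$$dv_t=(a-\kappa v_t)\,dt+\xi\sqrt{v_t}\,dW_t,\qquad v_0,\kappa,\xi>0,\qquad 2a\ge\xi^2.\tag{9}$$

The last inequality is the Feller condition, which keeps $v$ positive. It will also supply the upper bounds for omega.

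Let $r_-<0<r_+$. We will say that a random variable has a *Laplace summand with exponents $r_\pm$* if it has the law of $E_1/r_++E_2/r_-+U$, where $E_1,E_2,U$ are independent and $E_1,E_2$ are standard exponential. The next observation is the one behind the Laplace mechanism of Dwork *et al.* (2006).

**Lemma 7** *Such a variable has a positive density $f$, and for all real $x$ and $h$ the ratio $f(x)/f(x-h)$ lies between $e^{-hr_+}$ and $e^{-hr_-}$.*

**Proof.** The density of $E_1/r_++E_2/r_-$ is proportional to $\min\{e^{-r_+x},e^{-r_-x}\}$. Its logarithm has slopes $-r_+$ and $-r_-$, so it satisfies both inequalities. Convolution with the law of $U$ preserves them. □

### 4.1 A single maturity

Let $\psi(\cdot,s)$ solve the Riccati equation

$$\partial_t\psi=R(s,\psi),\quad\psi(0,s)=0,\qquad R(s,x)=\tfrac12(s^2-s)-b(s)x+\tfrac12\xi^2x^2,$$

where $b(s)=\kappa-\rho\xi s$. For real $s$, the moment $\mathbb E_{\mathbb Q}(S_T^s)$ is finite if and only if $\psi(\cdot,s)$ exists on $[0,T]$. In that case

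$$\mathbb E_{\mathbb Q}(S_T^s)=\exp\left(a\int_0^T\psi(t,s)\,dt+v_0\psi(T,s)\right).\tag{10}$$

Formula (10) remains valid for all $a\ge0$, and it also holds for imaginary $s$. These facts, and their analogues for other affine drifts, are Theorems 2.14 and 2.26 of Keller-Ressel and Mayerhofer (2015).

Put $d(s)^2=b(s)^2-\xi^2(s^2-s)$ and

$$w(t,s)=e^{-bt/2}\left(\cosh\frac{dt}2+\frac bd\sinh\frac{dt}2\right),\qquad G(s)=w(T,s).\tag{11}$$

The function $G$ is entire, of exponential type, and $G(0)=1$. Direct substitution gives $\psi=-2\,\partial_tw/(\xi^2w)$ up to the first zero of $w(\cdot,s)$, where $\psi$ explodes. So (10) becomes

$$\mathbb E_{\mathbb Q}(S_T^s)=G(s)^{-2a/\xi^2}\,e^{v_0\psi(T,s)}.\tag{12}$$

The next lemma follows from the factorization of (12) found by del Baño Rollin *et al.* (2009), who credit Lucic for locating the singularities. We include a short proof of what is needed.

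**Lemma 8** *a) $\mathbb E_{\mathbb Q}(S_T^s)<\infty$ if and only if $s_-<s<s_+$. Moreover, $s_-<0$ is the largest negative zero of $G$, and $s_+>1$ is its smallest positive zero.*

*b) Under $\mathbb Q$, $X_T$ has a Laplace summand with exponents $s_\pm$.*

**Proof.** *a)* The moment is finite exactly when $w(\cdot,s)>0$ on $[0,T]$. These $s$ form an open interval containing $[0,1]$. It is bounded because $d(s)^2\to-\infty$ as $|s|\to\infty$. At an endpoint, $w(\cdot,s)$ is non-negative on $[0,T]$ and has a zero. As a non-null solution of a second order linear equation it has only simple zeros, so this zero is $T$.

*b)* First, every zero $s_0$ of $G$ is real. Indeed, $u(t)=e^{b(s_0)t/2}w(t,s_0)$ satisfies

$$u''=d(s_0)^2u/4,\qquad u(0)=1,\qquad u'(0)=b(s_0)/2,\qquad u(T)=0.$$

Multiplying by $\bar u$ and integrating by parts, we see that $s_0$ is a root of

$$s\mapsto\int_0^T|u'|^2dt+\frac{b(s)}2+\frac{d(s)^2}4\int_0^T|u|^2dt.$$

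This real quadratic polynomial is positive at $0$ and has a negative leading coefficient. Hence its roots are real.

Let $(s_l)$ be the zeros of $G$. Hadamard's Theorem gives $\sum_l s_l^{-2}<\infty$ and a real $\alpha$ such that

$$\frac1{G(s)}=e^{\alpha s}\prod_l\frac{e^{-s/s_l}}{1-s/s_l}.$$

On $(s_-,s_+)$ this is the moment generating function of $\alpha+\sum_l(E_l-1)/s_l$, with independent standard exponential $E_l$. The terms corresponding to $s_+$ and $s_-$ form a Laplace summand.

By (12), the moment generating function of $X_T$ is $1/G$ times that of a Heston log-price with $a$ replaced by $a-\xi^2/2$. This parameter is admissible because $2a\ge\xi^2$. So $X_T$ inherits the summand. □

In the next theorem Assumption 1 is replaced by the usual affine specification. We suppose that $\mathbb P$ is equivalent to $\mathbb Q$ and that, for independent $\mathbb P$-Brownian motions $\tilde W$ and $\tilde W^\perp$,

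$$\begin{cases}dS_t/S_t=(\mu+\eta v_t)\,dt+\sqrt{v_t}\,\big(\rho\,d\tilde W_t+\bar\rho\,d\tilde W_t^\perp\big)\\[2pt] dv_t=(\tilde a-\tilde\kappa v_t)\,dt+\xi\sqrt{v_t}\,d\tilde W_t,\end{cases}\tag{13}$$

where $\mu,\eta\in\mathbb R$, $\tilde\kappa>0$ and $2\tilde a\ge\xi^2$. Such a $\mathbb P$ exists for all these parameters (Cheridito *et al.*, 2007).

**Theorem 9** *Under (9) and (13),*

$$\Omega^*(\mathcal M_0)=\begin{cases}\exp\big(|\mu|\,T\,(s_+-s_-)\big),&\text{if }(\eta,\tilde a,\tilde\kappa)=(0,a,\kappa),\\[2pt] \infty,&\text{otherwise.}\end{cases}$$

**Proof.** Suppose that $(\eta,\tilde a,\tilde\kappa)=(0,a,\kappa)$. Then $g(x)=f(x-\mu T)$, and the upper bound follows from (4) and Lemmas 7 and 8. Also $\mathbb E(S_T^s)=e^{\mu Ts}\mathbb E_{\mathbb Q}(S_T^s)$. Applying (1) to two powers with exponents approaching $s_+$ and $s_-$ gives the lower bound.

Conversely, suppose that $\Omega^*(\mathcal M_0)<\infty$. By (1), $\mathbb E(S_T^s)$ is finite exactly on $(s_-,s_+)$, and

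$$\mathbb E(S_T^s)/\mathbb E_{\mathbb Q}(S_T^s)\ \text{ is bounded and bounded away from zero on }(s_-,s_+).\tag{14}$$

Under $\mathbb P$ the right-hand side of the Riccati equation is

$$\tilde R(s,x)=R(s,x)+\eta s+(\kappa-\tilde\kappa)x.$$

The solution $\psi(\cdot,s)$ explodes if and only if $R(s,\cdot)>0$ on $[0,\infty)$, since otherwise it is trapped by a root of $R(s,\cdot)$. The set of such $s$ is open, and on it the explosion time $\int_0^\infty dx/R(s,x)$ is continuous. The same holds for $\tilde R$. Both explosion times exceed $T$ on $(s_-,s_+)$, and neither does at the endpoints. Therefore

$$\int_0^\infty\frac{dx}{R(s,x)}=T=\int_0^\infty\frac{dx}{\tilde R(s,x)}\qquad\text{for }s=s_-\text{ and }s=s_+,\tag{15}$$

with positive integrands.

Since $s_-<0<s_+$, one of these two values satisfies $\eta s(\kappa-\tilde\kappa)\ge0$. Unless $\eta=0$ and $\tilde\kappa=\kappa$, the difference $\tilde R(s,x)-R(s,x)$ then has a constant strict sign for $x>0$. This contradicts (15). So $\tilde R=R$, and by (12) the quotient in (14) equals

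$$e^{\mu Ts}\,G(s)^{2(a-\tilde a)/\xi^2}.$$

As $G(s)\to0$ when $s\to s_+$, (14) forces $\tilde a=a$. □

**Remark 10** The finite value does not depend on $v_0$ or $a$, and it can be read from the smile. Let $\beta_+$ and $\beta_-$ be the upper limits of the total implied variance divided by $|\log K|$, as $K\to\infty$ and $K\to0$. The moment formula of Lee (2004) states that $s_+-\frac12$ and $\frac12-s_-$ equal $\frac1{2\beta}+\frac\beta8$ at $\beta=\beta_+$ and $\beta=\beta_-$, respectively. Thus

$$\log\Omega^*(\mathcal M_0)=|\mu|T\left(\frac1{2\beta_+}+\frac{\beta_+}8+\frac1{2\beta_-}+\frac{\beta_-}8\right).$$

Steeper wings mean a smaller optimal omega. The flat smile of Black and Scholes corresponds to the limit $\beta_\pm\to0$. □

**Remark 11** In the finite case, one call and one put suffice to approach the optimum. Let $m=\mu T>0$, and let $c(x)$ be the price of the call with strike $e^x$. Its expected pay-off per unit of price is $e^mc(x-m)/c(x)$.

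Suppose that this were at most $e^{ms'}$ for all large $x$, with $s'<s_+$. Then $c(x+jm)\ge e^{(1-s')jm}c(x)$ for every $j\in\mathbb N$. This contradicts the bound $c(x)\le\mathbb E_{\mathbb Q}(S_T^s)e^{(1-s)x}$ for $\max\{1,s'\}<s<s_+$. So the upper limit of the expected pay-off per unit of price, as $x\to\infty$, is at least $e^{ms_+}$.

Put prices satisfy the same bound for $s_-<s<0$. The same argument shows that for puts the lower limit, as $x\to-\infty$, is at most $e^{ms_-}$.

Now buy one dollar of such a call and sell one dollar of such a put. The ratio $\Omega_0$ of this position is the quotient of the two expected pay-offs. Scaling it as in Lemma 1 gives feasible portfolios whose omega approaches $e^{m(s_+-s_-)}$. For $\mu<0$, a symmetric argument applies to the opposite position. □

### 4.2 Several maturities and trading dates

Footnote 22 of Balbás *et al.* (2018) mentions that the common maturity may be relaxed. We will see that this changes the optimal value, which can still be computed.

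Fix $\mathcal T=\{0=t_0<t_1<\dots<t_n=T\}$ and put $h_j=t_j-t_{j-1}$. Let $\mathcal M_{\mathcal T}$ be generated by the constants and the gains

$$H\,(V_{t_j}-V_{t_{j-1}}),\qquad j=1,\dots,n.$$

Here $H$ is bounded and $\mathcal F_{t_{j-1}}$-measurable, and $V$ is the price process of a European call or put with any strike $K\ge0$ and any maturity in $[t_j,T']$. By the Markov property, $V_t$ is a function of $(S_t,v_t)$. For $n=1$ this is a buy and hold market in which unexpired options are sold at $T$.

Let $\mathcal H_j$ be generated by $(X_{t_l},v_{t_l})$, $l\le j$.

**Lemma 12** *$\mathcal M_{\mathcal T}$ spans $\mathcal H_n$.*

**Proof.** Let $\nu\ll\mathbb P$ be a finite signed measure on $\mathcal H_n$ annihilating the bounded $\mathcal H_n$-measurable elements of $\mathcal M_{\mathcal T}$. It vanishes on the trivial $\sigma$-algebra $\mathcal H_0$. Assume that it vanishes on $\mathcal H_{j-1}$. Fix a bounded $\mathcal H_{j-1}$-measurable $H$, and let $\nu_H$ be the image of $H\,d\nu$ under $(X_{t_j},v_{t_j})$.

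Take $0\le\tau\le T'-T$ and a put maturing at $t_j+\tau$. Its price process $V$ is bounded. Since $\int HV_{t_{j-1}}d\nu=0$, we get $\int HV_{t_j}d\nu=0$. In other words, if $\nu_H$ is transported by the $\mathbb Q$-transition kernel from $(X_{t_j},v_{t_j})$ to $S_{t_j+\tau}$, the resulting measure annihilates every put. That measure is therefore null. Integrating $S^{iu}$ against it and using (10), we obtain

$$\int e^{iux+\psi(\tau,iu)v}\,\nu_H(dx,dv)=0,\qquad u\in\mathbb R.$$

Fix $u\ne0$. We have $\psi(0,iu)=0$ and $\partial_\tau\psi(0,iu)=-(u^2+iu)/2$. So $\psi(\tau,iu)$ traces a non-constant arc in the open left half-plane for small $\tau>0$.

The function $\zeta\mapsto\int e^{iux+\zeta v}d\nu_H$ is holomorphic in this half-plane, continuous on its closure, and null on the arc. Hence it vanishes on the imaginary axis. The Fourier transform of $\nu_H$ is thus zero for $u\neq0$, and by continuity everywhere. So $\nu_H=0$. As $H$ was arbitrary, $\nu$ vanishes on $\mathcal H_j$, and induction completes the proof. □

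Write $\Delta_j=X_{t_j}-X_{t_{j-1}}$ and $I_j=\int_{t_{j-1}}^{t_j}v_t\,dt$. By (2) and (9),

$$Y_j:=\Delta_j-\frac\rho\xi\left(v_{t_j}-v_{t_{j-1}}-ah_j\right)=\left(\frac{\rho\kappa}\xi-\frac12\right)I_j+\bar\rho\int_{t_{j-1}}^{t_j}\sqrt{v_t}\,dW^\perp_t.\tag{16}$$

The $Y_j$ are $\mathcal H_n$-measurable and conditionally independent given $\mathcal G$, with

$$\mathbb E_{\mathbb Q}(e^{sY_j}|\mathcal G)=e^{\lambda(s)I_j},\qquad\lambda(s)=\left(\frac{\rho\kappa}\xi-\frac12\right)s+\frac{\bar\rho^2s^2}2.\tag{17}$$

Put $\gamma_j=(\kappa^2h_j^2+4\pi^2)/(2\xi^2h_j^2)$, and let $r_j^-<0<r_j^+$ be the roots of $\lambda(s)=\gamma_j$. Solving this quadratic equation gives

$$\Gamma:=|\mu|\sum_{j=1}^nh_j\,(r_j^+-r_j^-)=\frac{2|\mu|}{\xi\bar\rho^2}\sum_{j=1}^n\sqrt{4\pi^2\bar\rho^2+\left(\kappa^2-\rho\kappa\xi+\frac{\xi^2}4\right)h_j^2}.\tag{18}$$

**Lemma 13** *Under $\mathbb Q$, and conditionally on $(v_{t_{j-1}},v_{t_j})$:*

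*a) $e^{\ell I_j}$ has finite expectation for every $\ell<\gamma_j$.*

*b) $\Delta_j$ has a Laplace summand with exponents $r_j^\pm$.*

**Proof.** We use Theorem 2.2 of Glasserman and Kim (2011), with its three series added term by term. It states that the conditional law of $I_j$ is that of

$$\sum_{l\ge1}\frac{U_l}{\gamma_{j,l}},\qquad\gamma_{j,l}=\frac{\kappa^2h_j^2+4\pi^2l^2}{2\xi^2h_j^2}.$$

Given independent counting variables $B,P_1,P_2,\dots$, the $U_l$ are independent gamma variables with unit scale and shapes $2a/\xi^2+2B+P_l$. The $P_l$ are Poisson, with means bounded in $l$. The variable $B$ has a Bessel distribution, so all its exponential moments are finite.

Note that $\gamma_{j,1}=\gamma_j$ and $\sum_l1/\gamma_{j,l}<\infty$. For $\ell<\gamma_j$, the product $\prod_l(1-\ell/\gamma_{j,l})^{-(2a/\xi^2+2B+P_l)}$ therefore has finite expectation. This proves *a)*.

Since $2a/\xi^2\ge1$, the variable $I_j$ is distributed as $E/\gamma_j$ plus an independent non-negative variable, with $E$ standard exponential. By (16), $Y_j$ is distributed as a Brownian motion with drift evaluated at the independent time $I_j$. It thus has an independent summand with moment generating function

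$$\frac{\gamma_j}{\gamma_j-\lambda(s)}=\frac1{(1-s/r_j^+)(1-s/r_j^-)}.$$

Given the endpoints, $\Delta_j-Y_j$ is constant, and *b)* follows. □

**Theorem 14** *Suppose that (9) and Assumption 1 hold, with $\mu$ constant and $D$ arbitrary. With $\Gamma$ given by (18),*

$$e^\Gamma\le\Omega^*(\mathcal M_{\mathcal T})\le\operatorname{osc}(D)\,e^\Gamma.$$

*In particular, $\Omega^*(\mathcal M_{\mathcal T})=e^\Gamma$ if volatility risk is not priced.*

**Proof.** *Upper bound.* Suppose first that $D=1$. Let $f_j$ be the conditional $\mathbb Q$-density of $\Delta_j$ given $(v_{t_{j-1}},v_{t_j})$, and define

$$z_j=\frac{f_j(\Delta_j)}{f_j(\Delta_j-\mu h_j)},\qquad Z=\prod_{j=1}^nz_j.$$

Lemmas 7 and 13*b* give $\operatorname{osc}(Z)\le e^\Gamma$.

By Girsanov's Theorem, $(X_t-\mu t,v_t)$ has under $\mathbb P$ the same Markov transitions as $(X_t,v_t)$ has under $\mathbb Q$. Hence $z_j$ is the density between the two transition kernels:

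$$\mathbb E\big(z_j\,\chi(X_{t_j},v_{t_j})\,\big|\,\mathcal F_{t_{j-1}}\big)=\mathbb E_{\mathbb Q}\big(\chi(X_{t_j},v_{t_j})\,\big|\,\mathcal F_{t_{j-1}}\big)$$

for every Borel $\chi\ge0$. In particular, $Z=d\mathbb Q/d\mathbb P$ on $\mathcal H_n$, so all option prices at the dates in $\mathcal T$ are $\mathbb P$-integrable. Moreover,

$$\mathbb E(z_j|\mathcal F_{t_{j-1}})=1,\qquad\mathbb E\big(z_j(V_{t_j}-V_{t_{j-1}})\,\big|\,\mathcal F_{t_{j-1}}\big)=0.$$

Successive conditioning shows that $\mathbb E(Z)=1$ and that $Z$ assigns price zero to every gain. Lemma 1*a* gives $\Omega^*(\mathcal M_{\mathcal T})\le e^\Gamma$.

A general $D$ multiplies this real world probability by $D$ and leaves prices unchanged. This increases an omega ratio by at most the factor $\operatorname{osc}(D)$.

*Lower bound.* We may assume that $\Omega^*(\mathcal M_{\mathcal T})<\infty$. By Lemma 12, (1) then holds on $\mathcal H_n$. Choose $\ell_j\in(0,\gamma_j)$. Let $s_j,s_j'$ be the roots of $\lambda(s)=\ell_j$, labelled so that $\mu(s_j-s_j')\ge0$.

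Given $v_{t_1},\dots,v_{t_n}$, the $I_j$ are $\mathbb Q$-independent. By Lemma 13*a*, the corresponding conditional expectation of $\exp(\sum_j\ell_jI_j)$ is almost surely finite. Let $\Theta$ be the event on which it is at most a constant, chosen so large that $\mathbb Q(\Theta)>0$. Put

$$y=1_\Theta\,e^{\sum_js_jY_j},\qquad y'=1_\Theta\,e^{\sum_js'_jY_j},\qquad J=1_\Theta\,e^{\sum_j\ell_jI_j}.$$

By (17), $\mathbb E_{\mathbb Q}(y|\mathcal G)=\mathbb E_{\mathbb Q}(y'|\mathcal G)=J$. So $y$ and $y'$ have the same finite positive price. By (3), whatever $D$ is,

$$\mathbb E(y)=e^{\mu\sum_jh_js_j}\,\mathbb E(J),\qquad\mathbb E(y')=e^{\mu\sum_jh_js_j'}\,\mathbb E(J).$$

The first part of (1) shows that $0<\mathbb E(J)<\infty$. The second part gives

$$\Omega^*(\mathcal M_{\mathcal T})\ge\exp\Big(|\mu|\sum_jh_j\,|s_j-s_j'|\Big).$$

Let $\ell_j\uparrow\gamma_j$. □

**Remark 15** For given option prices and constant $\mu$, no volatility premium $D$ can push the optimal omega below $e^\Gamma$. For equally spaced dates, (18) gives

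$$\Gamma=\frac{4\pi|\mu|}{\xi\sqrt{1-\rho^2}}\;n+O(1/n).$$

Thus, when $D=1$ and $\mu\ne0$, each further trading date asymptotically multiplies the optimal omega by the same factor. In this model the infinite omega of the complete market is approached by trading more often. It cannot be approached by listing more strikes or maturities. □

## 5 Numerical experiment

Take $T=1$ and $\mu=0.03$, as in Section 5.1 of Balbás *et al.* (2018). Replace their constant volatility by (9), with $\kappa=2$, $\xi=0.3$, $\rho=-0.5$, $a=0.08$ and $D=1$. The value of $v_0$ is irrelevant. The zeros of $G$ in (11) closest to the origin are $s_-\approx-10.80$ and $s_+\approx26.11$. Theorems 9 and 14 give the following rounded values.

| Available strategies (all strikes) | Optimal omega |
|---|---|
| Buy and hold, maturity $T$ | $3.03$ |
| Buy and hold, maturities in $[T,T']$ | $4.73$ |
| All maturities, quarterly rebalancing | $341$ |
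| All maturities, monthly rebalancing | $3.7\times10^7$ |
| Complete market | $\infty$ |

This example lies within the $L^2$ setting of Balbás *et al.* (2018). The stock is square integrable because $s_+>2$. For the SDF,

$$\mathbb E(z_\Pi^2)=\mathbb E\left(\exp\left(\frac{\mu^2}{\bar\rho^2}\int_0^{T'}\frac{dt}{v_t}\right)\right).$$

With $p=(2a-\xi^2)/(2\xi^2)$, Itô's formula shows that $v_t^{-p}\exp\big(-p\kappa t+\frac12p^2\xi^2\int_0^tdu/v_u\big)$ is a supermartingale. Here $\mu^2/\bar\rho^2=0.0012$ is smaller than $p^2\xi^2/2\approx0.0068$, and $v_{T'}$ has all its positive moments. Hölder's inequality then gives $\mathbb E(z_\Pi^2)<\infty$.

In view of Remark 2, the first row of the table is therefore a counterexample to the stochastic volatility part of their Remark 34. Their theorems on complete markets are not affected.

## 6 Conclusion

An unbounded SDF does not force an unbounded omega ratio in an option market. Under the hypotheses of Theorem 3, the options of one maturity have a finite optimal omega exactly when the risk-neutral right tail of the stock is at least as heavy as some power law. In the Heston model with the Feller condition, a constant equity premium and unpriced volatility risk, the optimal value is explicit. This holds both for one maturity and for all maturities with finitely many rebalancing dates. Within the affine family, an infinite omega for one maturity arises exactly when volatility risk is priced or the equity premium depends on the variance.

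Two cases are not settled here. One is a finiteness criterion for unbounded volatility premia outside the affine family. The other is the buy and hold market containing every maturity in $(0,T]$ at once, for which the bound of Theorem 14 degenerates.
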